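# Exact Almost Sure Rates of Change Point Estimation for Nonparametric Regression under Strongly Mixing Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of structural change points in a nonparametric regression with dependent observations. Yang, Li and Zhang proved that one change can be detected and located with error $o(n)$ almost surely. We determine exactly which almost sure error bounds are attainable. Let the mixing coefficients be $O(a(t))$, where $t^\gamma a(t)$ is nonincreasing for some $\gamma>0$. Then an error $O(r_n)$ is attainable if and only if $\sum_n a(Mr_n)/r_n<\infty$ for some $M$ and the harmonic mean of $\max\{1,-\log a(t)\}$ over $t<r_n$ is at least of order $\log n$. A single sum-of-squares procedure attains all these rates for any fixed number of changes, without moment, density or smoothness conditions. The converse holds for every estimator. The criterion becomes $\sum_n r_n^{-1-\gamma}<\infty$ under polynomial mixing, and it gives the optimal error $\log n\log\log n$ under geometric mixing. For independent observations we also find the optimal constant, and we attain it without knowledge of the model.

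**Mathematics Subject Classification:** Primary 62G05; Secondary 62G08, 62G20, 62M10, 60F15

## 1 Introduction

The relation between a response and its regressors may change during the period of observation. One then has to decide how many changes occurred and where. This paper concerns abrupt changes in the off-line setting, and asks how accurately they can be located with probability one as the sample grows.

For a change in the distribution of independent observations, Carlstein (1988) proved strong consistency, and Dümbgen (1991) obtained an error of $O_P(1)$ observations. Ferger and Stute (1992) obtained the almost sure error $O(\log n)$; see also Ferger (1994) and Yao et al. (1994). Ben Hariz et al. (2007) showed that the error remains $O_P(1)$ under any polynomial decay of correlations. Madrid Padilla et al. (2023) and McGonigle and Cho (2025) gave bounds in probability for several changes in dependent data.

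For nonparametric regression, the basic model is

$$
Y_t=\begin{cases}\varphi_1(X_t)+\epsilon_t,&1\le t\le k,\\ \varphi_2(X_t)+\epsilon_t,&k<t\le n,\end{cases}\qquad k=\lfloor\theta n\rfloor. \tag{1.1}
$$

Mohr and Selk (2020) obtained the error $O_P(1)$ under mixing, moment and smoothness conditions. Yang, Li and Zhang (2020, Theorem 3) used a CUSUM of Nadaraya–Watson estimates. They proved that, almost surely, the presence of a change is eventually decided correctly and $\widehat k-k=o(n)$. They assume geometric mixing or polynomial mixing of order $\gamma>11/2$. They also need an exponential moment, conditions on joint densities, and a grid that meets the set where $\varphi_1\neq\varphi_2$.

The optimal rate in probability is therefore known, and dependence does not affect it. To our knowledge, the optimal almost sure rate under mixing has not been determined, either for (1.1) or for a change in distribution. It turns out to depend strongly on the mixing rate. As $n$ grows, $k$ passes through every part of the sequence, including its least informative stretches. The problem is thus related to the law of Erdős and Rényi (1970) and to the long strange segments of Mansfield et al. (2001).

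We improve the theorem of Yang, Li and Zhang in three ways. First, we extend strong consistency to every $\gamma>0$, any dimension and any fixed number of changes, and we remove the moment, density and grid conditions. Second, as our main result, we replace $o(n)$ by a necessary and sufficient condition on the almost sure rate. Necessity holds for all estimators, already within their model. Third, for independent observations we show that the optimal error is $\log n/(2\mathcal I)$, where $\mathcal I$ is the Chernoff information of the change.

Section 2 defines the estimators, and Section 3 states the results. Section 4 gives examples and Section 5 discusses the scope of the results. The proofs are in the appendix.

We use the following notation.

1. Intervals such as $(s,t]$, when used as sets of times, consist of integers, and $|J|$ is the number of points of $J$.
2. The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line.
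3. The strong mixing coefficient $\alpha(t)$ of a stationary process is the supremum of $|\mathsf P(A\cap A')-\mathsf P(A)\mathsf P(A')|$ over events $A$ determined by times $\le0$ and $A'$ determined by times $\ge t$.

## 2 Preliminary and methodology

Let $(X_t,\epsilon_t)_{t\in\mathbb Z}$ be a strictly stationary process in $\mathbb R^d\times\mathbb R$. Let $l\ge0$ be the number of changes, let $0=\theta_0<\theta_1<\dots<\theta_{l+1}=1$, and put $k_j=\lfloor\theta_jn\rfloor$. We observe $Z_t=(X_t,Y_t)$ for $1\le t\le n$, where

$$
Y_t=\varphi_j(X_t)+\epsilon_t,\qquad k_{j-1}<t\le k_j,\quad 1\le j\le l+1. \tag{2.1}
$$

Write $Z_t^{(j)}=(X_t,\varphi_j(X_t)+\epsilon_t)$, and let $P_j$ be its law.

Under stationarity, the regression function changes exactly when $P_j\ne P_{j+1}$. Indeed, suppose that $P_j=P_{j+1}$. Then for almost every $x$ the conditional law of $\epsilon_0$ given $X_0=x$ is invariant under translation by $\varphi_{j+1}(x)-\varphi_j(x)$, so this difference is zero. Hence we need not estimate the regression functions.

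Let $\mathcal H$ be the real $L^2$ space of the standard normal law on $\mathbb R^{d+1}$. Define $\Phi(z)\in\mathcal H$ by $\Phi(z)(u)=\cos(u\cdot z)+\sin(u\cdot z)$. Then $\langle\Phi(z),\Phi(z')\rangle=e^{-|z-z'|^2/2}$, and in particular $\|\Phi(z)\|=1$. The mean $\mu_j=\mathsf E\Phi(Z_0^{(j)})$ determines $P_j$, since its even and odd parts are the real and imaginary parts of the characteristic function.

With $b=\lceil n/\log n\rceil$, define for $b\le t\le n-b$

$$
D(t)=\frac1b\sum_{i=t-b+1}^{t}\Phi(Z_i)-\frac1b\sum_{i=t+1}^{t+b}\Phi(Z_i),\qquad W(t)=\|D(t)\|^2. \tag{2.2}
$$

This is the lag-zero moving sum statistic of McGonigle and Cho (2025).

We use the threshold $\xi_n=1/\log n$. Start with the set $\{t:W(t)>\xi_n\}$. Select a maximizer of $W$ in this set, delete all points within distance $2b$ of it, and repeat until the set is empty. Let $\widehat l$ be the number of selected points, and let $\widehat k_1<\dots<\widehat k_{\widehat l}$ be the points. Here and below, ties are broken by taking the smallest index.

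For independent observations, a second step gives the optimal constant. Enumerate as $(\tau_i,h_i)$, $i\ge1$, all pairs in which $\tau\in(0,1)$ is rational and $h$ is a finite rational combination of indicators of half-open rational boxes in $\mathbb R^{d+1}$. Let $\mathcal D_n=\{i\le\log n:\|h_i\|_\infty\le\log\log n\}$. For a given $\widehat k=\widehat k_j$, put

$$
\widehat\rho_i=\frac1{\log n}+\max\Big\{\frac1b\sum_{t\in(\widehat k-2b,\,\widehat k-b]}e^{-\tau_ih_i(Z_t)},\ \frac1b\sum_{t\in(\widehat k+b,\,\widehat k+2b]}e^{(1-\tau_i)h_i(Z_t)}\Big\}.
$$

Let $\widehat\rho$ be the minimum over $i\in\mathcal D_n$, and let $\widehat h$ be the corresponding function. Set

$$
\widehat w=\Big\lceil\frac{\log(n\log^7n)}{\log(1/\widehat\rho)}\Big\rceil,\qquad G(t)=\sum_{u=t+1}^{t+\widehat w}\widehat h(Z_u).
$$

Let $t^*$ be the point nearest to $\widehat k$ with $G(t^*-1)>0\ge G(t^*)$, and define

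$$
\widetilde k_j=t^*+\lfloor\widehat w/2\rfloor. \tag{2.3}
$$

If $\widehat\rho\ge1$ or one of these quantities is undefined, put $\widetilde k_j=\widehat k_j$. The idea of estimating a location by the point where a test between two shifted hypotheses switches goes back to Huber (1968).

## 3 Asymptotics

**Assumption 1.** The function $a:\{1,2,\dots\}\to(0,\infty)$ is such that $t^\gamma a(t)$ is nonincreasing for some $\gamma>0$.

**Assumption 2.** The process $(X_t,\epsilon_t)$ is strictly stationary, and $\alpha(t)\le C_0a(t)$ for some constant $C_0$.

**Assumption 3.** The number $l$, the positions $\theta_j$ and the Borel functions $\varphi_j$ do not depend on $n$. Moreover, $\mathsf P(\varphi_j(X_0)\ne\varphi_{j+1}(X_0))>0$ for $1\le j\le l$.

The pairs $(X_t,Y_t)$ and $(X_t,\epsilon_t)$ generate the same $\sigma$-field. So the conditions of Yang, Li and Zhang (2020) imply these assumptions, with $a(t)=t^{-\gamma}$ or $a(t)=e^{-ct}$. The estimators do not use $a$.

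**Theorem 1.** *Under Assumptions 1–3, almost surely, $\widehat l=l$ for all large $n$, and $\widehat k_j-k_j=O(n/\log^2n)$ for $1\le j\le l$.*

Almost sure statements refer to one realization of $(X_t,\epsilon_t)$, as in (2.1). When $\gamma>1$, Theorem 1 also holds if each $n$ uses its own copy of the process, however the copies are coupled.

To state the main result, put $\psi(0)=1$ and

$$
\psi(t)=\max\{1,-\log a(t)\},\qquad H(r)=\sum_{t=0}^{r-1}\frac1{\psi(t)},\qquad\Psi(r)=\frac r{H(r)}. \tag{3.1}
$$

A *rate* is a nondecreasing sequence of positive integers $r_n=o(n)$. Consider the two conditions

$$
\sum_{n\ge1}\frac{a(Mr_n)}{r_n}<\infty\quad\text{for some integer }M\ge1, \tag{3.2}
$$

$$
\liminf_{n\to\infty}\frac{\Psi(r_n)}{\log n}>0. \tag{3.3}
$$

In the lower bounds, an *estimator* is any sequence of measurable functions $\check k_n$ of $(Z_1,\dots,Z_n)$. It may depend on the regression functions and on the law of the process, but not on $\theta$.

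**Theorem 2.** *Let Assumption 1 hold.*

*(i) If a rate satisfies (3.2) and (3.3), then in every model satisfying Assumptions 2 and 3 there is a constant $C$ such that*

$$
\limsup_{n\to\infty}\frac{|\widehat k_j-k_j|}{r_n}\le C\quad\text{almost surely},\qquad1\le j\le l.
$$

*(ii) There is a model (1.1) satisfying Assumptions 2 and 3 with the following property. If a rate violates (3.2) or (3.3), then for every estimator and Lebesgue almost every $\theta\in(0,1)$,*

$$
\limsup_{n\to\infty}\frac{|\check k_n-k|}{r_n}=\infty\quad\text{almost surely}.
$$

*In this model $X_t\in(0,2)$, and the densities of $X_0$ and $(X_0,X_t)$, $t\ge1$, are at most one. The functions $\varphi_1,\varphi_2$ are bounded and smooth. The errors are i.i.d. standard normal and independent of the regressors.*

An exceptional set of $\theta$ is unavoidable, since $\check k_n=\lfloor n/2\rfloor$ makes no error at $\theta=1/2$. We call a rate *attainable* if it satisfies (3.2) and (3.3).

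**Corollary 1.** *The attainable rates for the standard mixing classes are as follows.*

| $a(t)$ | $r_n$ is attainable if and only if |
|---|---|
| $t^{-\gamma}$, $\gamma>0$ | $\sum_n r_n^{-1-\gamma}<\infty$ |
| $\exp(-ct^\beta)$, $0<\beta<1$ | $\liminf r_n/(\log n)^{1/\beta}>0$ |
| $\exp(-ct)$ | $\liminf r_n/(\log n\log\log n)>0$ |
| $\exp(-ct^\beta)$, $\beta>1$ | $\liminf r_n/\log n>0$ |

*In general, the order $\log n$ is attainable if and only if $\sum_t1/\psi(t)<\infty$.*

Theorem 2(ii) concerns the hardest model in a mixing class. For independent observations we can determine the optimal error in each individual model. Let $p_j$ be the density of $P_j$ with respect to a common dominating measure. The Chernoff information of the $j$-th change is

$$
\mathcal I_j=-\log\inf_{0<\tau<1}\int p_j^{1-\tau}p_{j+1}^{\tau}\in(0,\infty].
$$

**Theorem 3.** *Let $(X_t,\epsilon_t)$ be i.i.d. and let Assumption 3 hold.*

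*(i) For $1\le j\le l$, with the convention $1/\infty=0$,*

$$
\limsup_{n\to\infty}\frac{|\widetilde k_j-k_j|}{\log n}\le\frac1{2\mathcal I_j}\quad\text{almost surely}.
$$

*(ii) If $l=1$, then for every estimator and Lebesgue almost every $\theta\in(0,1)$,*

$$
\limsup_{n\to\infty}\frac{|\check k_n-k|}{\log n}\ge\frac1{2\mathcal I_1}\quad\text{almost surely}.
$$

## 4 Practicalities and examples

The statistic $W(t)$ is a quadratic form in the numbers $e^{-|Z_i-Z_{i'}|^2/2}$, so no integration is needed. All its values can be computed recursively in $O(nb)$ operations. The window and the threshold were chosen to work asymptotically for all mixing rates at once. We have not studied their finite-sample performance.

Consider the two settings of Yang, Li and Zhang (2020), with $\widehat\theta=\widehat k_1/n$. Under polynomial mixing, for every $\varepsilon>0$,

$$
|\widehat\theta-\theta|=O\big(n^{-\gamma/(1+\gamma)}(\log n)^{(1+\varepsilon)/(1+\gamma)}\big)\quad\text{almost surely}.
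$$

No estimator achieves this throughout the class with $\varepsilon=0$. Under geometric mixing, the optimal order is $\log n\log\log n/n$. The model in Theorem 2(ii) meets their density, moment and identifiability conditions, so these conditions do not permit a faster rate.

For i.i.d. data with $N(0,\sigma^2)$ errors independent of the regressors, the infimum defining $\mathcal I_1$ is attained at $\tau=1/2$. Thus

$$
\mathcal I_1=-\log\mathsf E\exp\Big\{-\frac{(\varphi_1(X_0)-\varphi_2(X_0))^2}{8\sigma^2}\Big\}.
$$

For a constant shift $\delta$, the optimal almost sure error is $(4\sigma^2/\delta^2)\log n$.

## 5 Conclusion and discussion

We have characterized the almost sure rates at which a change of a regression function can be located under strong mixing. One procedure attains all of them. Under independence, a refinement also attains the optimal constant.

We treat changes of fixed size, and Assumption 1 excludes mixing that is slower than every power. The stationarity of $(X_t,\epsilon_t)$, which Yang, Li and Zhang also assume, matters for the interpretation of (2.2). Without it the statistic would also react to changes in the law of the regressors or the errors.

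## Appendix: Proofs

Since $\psi$ is nondecreasing, so is its harmonic mean $\Psi$. Moreover, for integers $r,M\ge1$,

$$
1\le\Psi(r)\le\min\{r,\psi(r)\},\qquad\Psi(Mr)\le M\Psi(r),\qquad\Psi(r)\ge c\log r. \tag{A.1}
$$

The last bound follows from $\psi(t)\ge c\log(t+2)$ by splitting the sum $H(r)$ at $\sqrt r$. We also use the standard inequality $|\mathsf{Cov}(U,V)|\le4\alpha(t)\|U\|_\infty\|V\|_\infty$, valid when $U$ depends on times $\le s$ and $V$ on times $\ge s+t$ (see Rio 2017, Chapter 1).

Lemmas 1–4 serve the upper bounds and are stated under Assumptions 1 and 2. Lemmas 5 and 6 serve the lower bounds.

**Lemma 1.** *Consider $K$ consecutive blocks of length $r$. Suppose each is called bad on an event that depends only on that block and has probability at most $p$. Then, for every integer $q\ge1$, the probability that at least $2q$ blocks are bad is at most $K^q(p^q+q\alpha(r))$.*

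**Proof of Lemma 1.** Among $2q$ bad blocks there are $q$ of which no two are adjacent. There are at most $K^q$ such choices. By induction on $q$, all blocks of a given choice are bad with probability at most $p^q+(q-1)\alpha(r)$. $\square$

**Lemma 2.** *Fix $j$ and let $S_t=\sum_{i=1}^t(\Phi(Z_i^{(j)})-\mu_j)$. For large $n$,*

$$
\mathsf P\Big(\max_{t\le n}\|S_t\|>\frac{Cn}{\log^2n}\Big)\le n^{-\gamma}\log^Cn. \tag{A.2}
$$

*Consequently, $\max_{t\le n}\|S_t\|=O(n/\log^2n)$ almost surely.*

**Proof of Lemma 2.** Put $\gamma'=\min\{\gamma,1/2\}$. Applying the covariance inequality to $\Phi(Z_i^{(j)})(u)$ and integrating over $u$ gives $\mathsf E\|S_r\|^2\le Cr^{2-\gamma'}$.

Cut $[1,n]$ into $K\le\log^2n$ blocks of length $r=\lceil n/\log^2n\rceil$ and a shorter remainder. Call a block bad if its sum has norm greater than $r/\log^2n$. This has probability at most $Cr^{-\gamma'}\log^4n$. Fix an integer $q\ge\gamma/\gamma'$. If fewer than $2q$ blocks are bad, then $\max_{t\le n}\|S_t\|\le n/\log^2n+4qr$. So Lemma 1 gives (A.2).

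The last assertion follows from the Borel–Cantelli lemma along $n=2^i$ and the monotonicity of the maximum. $\square$

In the next two lemmas, $\zeta_t$ is a fixed bounded function of $(X_t,\epsilon_t)$ with mean zero, and $S_r=\sum_{t=1}^r\zeta_t$. The proof of Lemma 3 adapts the dyadic recursion of Merlevède, Peligrad and Rio (2009), whose Corollary 12 contains the geometric case.

**Lemma 3.** *For every $\eta>0$ there are $c,C$ such that $\mathsf P(|S_r|>\eta r)\le Ce^{-c\Psi(r)}$ for all $r\ge1$.*

**Proof of Lemma 3.** We may assume $|\zeta_t|\le1$ and $\eta\le1$, and it suffices to bound $\mathsf P(S_r>4\eta r)$. Choose $B\ge2$ with $4C_0\sum_{j\ge1}e^{-(B-1)2^j}\le\eta^2/2$. Let $J\ge0$ be the largest integer with $2^J\le\eta\Psi(r)/(4B)$. If there is none, then $\Psi(r)<4B/\eta$ and the claim holds by enlarging $C$.

Put $\ell_0=\lceil r2^{-J}\rceil$, $\ell_j=2^j\ell_0$, $\lambda=\eta/\ell_0$ and $m(\ell)=\mathsf Ee^{\lambda S_\ell}\ge1$. For every $g\ge1$,

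$$
S_{2\ell}\le S_\ell+(S_{2\ell+g}-S_{\ell+g})+2g.
$$

The covariance inequality therefore gives

$$
\log m(2\ell)\le2\log m(\ell)+2\lambda g+4\alpha(g)e^{2\lambda\ell}.
$$

Apply this with $\ell=\ell_{j-1}$ and $g=g_j=\min\{t:\psi(t)\ge B2^j\}$, for which $\alpha(g_j)\le C_0e^{-B2^j}$. Hoeffding's lemma gives $\log m(\ell_0)\le\eta^2/2$. Hence

$$
2^{-J}\log m(\ell_J)\le\eta^2+2\lambda\sum_{j=1}^J2^{-j}g_j.
$$

Now $g_j$ counts the $t\ge0$ with $\psi(t)<B2^j$. For $j\le J$ all these $t$ are less than $r$, because $B2^J\le\psi(r)$. Exchanging the sums gives $\sum_{j\le J}2^{-j}g_j\le2BH(r)$. Also $4B\lambda H(r)\le4B\eta2^J/\Psi(r)\le\eta^2$. Thus $\log m(\ell_J)\le2\eta^22^J$.

Finally, $0\le\ell_J-r\le2^J\le\eta r/8$, so $S_r>4\eta r$ implies $S_{\ell_J}>3\eta\ell_J$. By Markov's inequality, this has probability at most $\exp(-\eta^22^J)\le\exp(-\eta^3\Psi(r)/(8B))$. $\square$

**Lemma 4.** *Let a rate satisfy (3.2) and (3.3), and let $\eta>0$. There is a constant $C$ such that, almost surely, for all large $n$, every interval $I\subset[1,n]$ with $|I|\ge Cr_n$ satisfies $|\sum_{t\in I}\zeta_t|\le\eta|I|$.*

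**Proof of Lemma 4.** Assume $|\zeta_t|\le1$. Let $N=2^i$ and $r=Mr_N$, with $M$ from (3.2). Cut the positive integers into blocks of length $r$. Call a block bad if its sum exceeds $\eta r$ in absolute value. By Lemma 3 and (3.3), this has probability at most $CN^{-c}$.

Fix integers $q\ge2/c$ and $K\ge2q/\eta$, and collect the blocks into consecutive groups of $K$. At most $2N/r_N$ groups lie in $[1,2N]$. By Lemma 1, the probability that one of them has at least $2q$ bad blocks is at most

$$
C\Big(\frac1N+\frac{Na(Mr_N)}{r_N}\Big).
$$

The terms of (3.2) are nonincreasing, so this is summable in $i$ by Cauchy condensation. Hence, almost surely, for large $i$ every such group has a sum of absolute value at most $2\eta Kr$.

For $N\le n<2N$ and $I\subset[1,n]$, it follows that $|\sum_{t\in I}\zeta_t|\le2\eta|I|+2KMr_n$. This is at most $3\eta|I|$ when $|I|\ge2KMr_n/\eta$. Replacing $\eta$ by $\eta/3$ completes the proof. $\square$

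The next lemma constructs a mixing process with long runs. Placing intervals of length $\ell$ independently, with intensity $e^{-C\Psi(\ell)}$, would in general violate the mixing bound. We cancel the excess dependence by inclusion–exclusion terms, some of them negative, and then verify that the result is a probability law. The use of avoidance probabilities is standard for random sets (Molchanov 2005). The signed construction is in the spirit of Shearer (1985).

**Lemma 5.** *Under Assumption 1 there is a stationary random set $\mathcal B\subset\mathbb Z$ with the following properties.*

*(i) $\mathsf P(0\notin\mathcal B)>0$.*

*(ii) There are independent events $E_J$, indexed by the finite intervals $J$, such that $J\subset\mathcal B$ on $E_J$. They have probabilities $\mathsf P(E_J)=1-e^{-x_{|J|}}$, where*

$$
x_\ell\ge\tfrac12e^{-C\Psi(\ell)}+a(\ell)/\ell^2.
$$

*(iii) The process $B_t=\mathbf 1\{12t\in\mathcal B\}$ has mixing coefficients $O(a(t))$.*

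**Proof of Lemma 5.**

*Step 1: the intensities.* For $\ell\ge1$ define

$$
F(\ell)=\min_{g\ge1}\frac{\ell+g}{H(g)}.
$$

The minimum over the integers $g$ exists because the ratio exceeds $\Psi(g)$, which tends to infinity. The function $F$ is nondecreasing. Fix a minimizer $g=g_\ell$, and write $F=F(\ell)$ and $v=\Psi(g)$. Then

$$
1\le v\le F\le2\Psi(\ell),\qquad\psi(g-1)\le F,\qquad\frac\ell g\le\frac Fv,\qquad\log\ell\le C(v+\sqrt F). \tag{A.3}
$$

The bound $2\Psi(\ell)$ comes from the candidate $g=\ell$. The second assertion is trivial if $g=1$. Otherwise it follows by subtracting $\ell+g-1\ge FH(g-1)$ from $\ell+g=FH(g)$. The third holds because $F/v=(\ell+g)/g$. The fourth follows from $\ell\le gF$ and (A.1).

For a large constant $A$ to be chosen, put

$$
f(\ell)=AF(\ell)\exp\big(-7/\sqrt{F(\ell)}\big),\qquad c_\ell=e^{-f(\ell)}\ge e^{-2A\Psi(\ell)}.
$$

*Step 2: the signed terms.* For finite sets $U,T\subset\mathbb Z$, let $\chi_U(T)=\mathbf 1\{U\cap T\ne\emptyset\}$. To each interval $J$ of length $\ell$ we attach a signed sum $\Gamma_J$ of such functions. We also split the set $U$ in each negative term $-\chi_U$ into disjoint intervals, called its *pieces*.

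Case I: $v>\sqrt F/4$. Let $K=\max\{1,\lfloor\ell/(3g)\rfloor\}$. Cut $J$ into consecutive blocks $I_1,\dots,I_K$, the first $K-1$ of length $3g$. All blocks have length less than $6g$, and at least $3g$ if $K\ge2$. With $U_S=\bigcup_{i\in S}I_i$, set

$$
\Gamma_J=\sum_{\emptyset\ne S\subset\{1,\dots,K\}}(-1)^{K-|S|}\chi_{U_S}=(-1)^{K-1}\prod_{i=1}^K\chi_{I_i}. \tag{A.4}
$$

The second equality is inclusion–exclusion. The pieces of $U_S$ are its maximal subintervals.

Case II: $v\le\sqrt F/4$. Here $\ell\ge2$, since $F(1)\le2$. Put $K=1$ and $\Gamma_J=\chi_J-\chi_J=0$. The pieces of the negative term are the two halves of $J$, of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$.

In both cases $\Gamma_J$ has at most $2^K$ terms, one of which is $+\chi_J$. The number $K=K_\ell$ depends only on $\ell$.

*Step 3: two inequalities.* Let $\Lambda_\ell=\log(8\ell^32^K)$. We claim that $A$ can be chosen so that, for every $\ell$ and every negative term with pieces of lengths $\ell_1,\dots,\ell_m$,

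$$
\sum_{i=1}^m\big(f(\ell_i)+\Lambda_\ell\big)\le f(\ell), \tag{A.5}
$$

and so that, for every $\ell$,

$$
\ell\,2^{K_\ell}c_\ell\le\ell^{-2}e^{-F(\ell)}. \tag{A.6}
$$

In Case I, (A.3) gives $K\le6v$ and $\Lambda_\ell\le Cv$. A negative term with $m$ pieces omits at least $\max\{1,m-1\}$ blocks, each of length at least $3g$. Using $g=g_\ell$ as a candidate in each $F(\ell_i)$, we obtain

$$
\sum_iF(\ell_i)\le\frac{\ell-3g\max\{1,m-1\}+mg}{H(g)}\le F-mv.
$$

Since $F(\ell_i)\le F$ and $F\ge1$, this gives $\sum_if(\ell_i)\le f(\ell)-Ae^{-7}mv$. So (A.5) holds for large $A$.

In Case II, (A.3) gives $\Lambda_\ell\le C\sqrt F$. The same candidate gives $F(\ell_1)+F(\ell_2)\le F+v$ and $F(\ell_i)\le F/2+v\le3F/4$. Since $7/\sqrt{3/4}>8$,

$$
f(\ell_1)+f(\ell_2)\le AF\Big(1+\frac1{4\sqrt F}\Big)e^{-8/\sqrt F}\le f(\ell)e^{-3/(4\sqrt F)}\le f(\ell)-\tfrac12Ae^{-7}\sqrt F.
$$

The last step uses $e^{-3y/4}\le1-y/2$ on $[0,1]$. Again (A.5) holds for large $A$.

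In both cases $\Lambda_\ell\le CF$. Hence $f(\ell)\ge F+\Lambda_\ell$ for large $A$, which implies (A.6).

*Step 4: the random set.* For finite $T$, put

$$
Q(T)=\sum_J\Big(c_{|J|}\Gamma_J(T)+\frac{a(|J|)}{|J|^2}\chi_J(T)\Big). \tag{A.7}
$$

At most $\ell|T|$ intervals of length $\ell$ meet $T$. By (A.6) and Assumption 1, the series converges absolutely, even after each $\Gamma_J$ is expanded into its terms. We construct $\mathcal B$ with

$$
\mathsf P(\mathcal B\cap T=\emptyset)=e^{-Q(T)}\quad\text{for all finite }T.
$$

We express this by saying that $\mathcal B$ has *exponent* $Q$. Exponents add when independent random sets are united. For $x\ge0$, the function $x\chi_U$ is the exponent of the set that equals $U$ with probability $1-e^{-x}$ and is empty otherwise.

Consider a negative term $-c_\ell\chi_U$ of (A.7), with pieces $V_1,\dots,V_m$. Put $y_i=2e^{-\Lambda_\ell}c_{|V_i|}\le1$. Let $\nu$ be the law with exponent $\sum_iy_i\chi_{V_i}$. By (A.5),

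$$
\nu(\{U\})=\prod_i(1-e^{-y_i})\ge\prod_i\frac{y_i}2\ge c_\ell\ge1-e^{-c_\ell}.
$$

Therefore $e^{c_\ell}\nu-(e^{c_\ell}-1)\delta_U$ is a probability law, where $\delta_U$ is the point mass at $U$. Checking the cases $T\cap U=\emptyset$ and $T\cap U\ne\emptyset$ shows that its exponent is

$$
\sum_iy_i\chi_{V_i}-c_\ell\chi_U. \tag{A.8}
$$

We take each amount $y_i\chi_{V_i}$ out of the positive term $c_{|V_i|}\chi_{V_i}$ of $c_{|V_i|}\Gamma_{V_i}$. A given interval $V$ lies in at most $\ell$ intervals of length $\ell$, each with at most $2^{K_\ell}$ negative terms. So the total coefficient taken from $V$ is at most

$$
c_{|V|}\sum_{\ell\ge1}\ell\,2^{K_\ell}\cdot2e^{-\Lambda_\ell}=c_{|V|}\sum_{\ell\ge1}\frac1{4\ell^2}\le\frac{c_{|V|}}2.
$$

Thus $Q$ is a countable sum of exponents of the form (A.8) and of nonnegative multiples of functions $\chi_U$. We can arrange that the latter include $x_{|J|}\chi_J$ for every interval $J$, with $x_\ell=c_\ell/2+a(\ell)/\ell^2$.

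Let $\mathcal B$ be the union of independent random sets with these exponents. Then (ii) holds, and (i) holds because $Q(\{0\})<\infty$. Avoidance probabilities determine the law by inclusion–exclusion. Since $Q$ is translation invariant, $\mathcal B$ is stationary.

*Step 5: mixing.* Fix $u\ge1$ and finite sets $T_-\subset(-\infty,0]$ and $T_+\subset[12u,\infty)$. For a signed measure $\nu$ on the subsets of $T_-\cup T_+$, define

$$
\widehat\nu(T)=\nu\{U:U\cap T=\emptyset\},\qquad T\subset T_-\cup T_+.
$$

By inclusion–exclusion, this is a linear bijection onto the real functions of $T$. Let $\|\widehat\nu\|_*$ be the total variation norm of $\nu$. The product $\widehat\nu_1\widehat\nu_2$ corresponds to the image of $\nu_1\otimes\nu_2$ under union, so $\|\cdot\|_*$ is submultiplicative. Also $\|\chi_U\|_*\le2$, since $1$ and $1-\chi_U$ correspond to point masses.

Write $Q=Q_-+Q_++Q_0$ as follows. The part $Q_0$ collects the intervals $J\supset[0,12u]$ in (A.7). Every other interval misses $T_+$ or $T_-$, so the remaining terms can be grouped into $Q_\pm$ depending only on $T\cap T_\pm$.

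Suppose that $J\supset[0,12u]$ is in Case I with $g_\ell\le u$. The block containing $6u$ has length less than $6u$, so it misses $T_-\cup T_+$. Then $\Gamma_J(T)=0$ by (A.4). In Case II, $\Gamma_J$ always vanishes. If $g_\ell>u$, then $F(\ell)\ge\psi(u)$ by (A.3). Hence (A.6) and Assumption 1 give

$$
\|Q_0\|_*\le\sum_{\ell:\,g_\ell>u}\ell\,2^{K_\ell}c_\ell+2\sum_{\ell>u}\frac{a(\ell)}\ell\le2a(u)+\frac2\gamma a(u).
$$

Let $\mu$ be the law of $\mathcal B\cap(T_-\cup T_+)$, so that $\widehat\mu=e^{-Q}$. The function $e^{-Q_-}e^{-Q_+}=\widehat\mu\,e^{Q_0}$ corresponds to a product $\nu_-\otimes\nu_+$ of signed measures, each of total mass one. Its distance from $\mu$ in total variation norm is at most

$$
\varepsilon:=e^{\|Q_0\|_*}-1\le Ca(u).
$$

The marginals $\mu_\pm$ of $\mu$ are then within $\varepsilon$ of $\nu_\pm$. So $\mu$ is within $3\varepsilon+\varepsilon^2\le Ca(u)$ of $\mu_-\otimes\mu_+$. The bound does not depend on $T_\pm$, which proves (iii). $\square$

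An almost sure lower bound does not follow from a divergent sum of error probabilities, because the errors at different sample sizes are dependent. The next lemma is a version of Le Cam's two-point argument that treats all sample sizes together.

Consider model (1.1), and let $\mathsf P$ be the law of $\omega=(X_t,\epsilon_t)_{t\ge1}$. Call $(\omega,\omega')$ an *$(s,w)$-pair* if the two sequences have the same regressors and

$$
\epsilon'_t=\epsilon_t+\big(\varphi_2(X_t)-\varphi_1(X_t)\big)\mathbf 1\{s<t\le s+w\}.
$$

Then $\omega$ with a change at $s$ and $\omega'$ with a change at $s+w$ produce the same observations.

**Lemma 6.** *Let $d_n\ge0$ be nondecreasing. Suppose that for every integer $L\ge2$ there is a sequence of random quadruples $(\omega,\omega',s,w)$ such that:*

*(a) $(\omega,\omega')$ is an $(s,w)$-pair and $w>2d_{Ls}$;*

*(b) $s\to\infty$ and $w/s\to0$ in probability;*

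*(c) the laws of $\omega$ and of $\omega'$ tend to $\mathsf P$ in total variation.*

*Then, for every estimator and almost every $\theta$, almost surely $|\check k_n-\lfloor n\theta\rfloor|>d_n$ for infinitely many $n$.*

**Proof of Lemma 6.** Suppose not. By Fubini's theorem there are $L\ge2$ and $N$ such that

$$
\mathcal G=\{(\theta,\omega):1/L<\theta<1,\ |\check k_n-\lfloor n\theta\rfloor|\le d_n\text{ for all }n\ge N\}
$$

has positive measure under $\mathsf Q=\mathrm{Unif}(1/L,1)\otimes\mathsf P$.

Take $\theta$ uniform on $(1/L,1)$ and independent of the quadruple. Put $n=\lceil s/\theta\rceil$ and $\theta'=\theta+w/n$. Then

$$
s\le n\le Ls,\qquad\lfloor n\theta\rfloor=s,\qquad\lfloor n\theta'\rfloor=s+w.
$$

If $\theta'<1$, the points $(\theta,\omega)$ and $(\theta',\omega')$ give the same sample of size $n$. Since $w>2d_n$, they cannot both lie in $\mathcal G$ when $s\ge N$. So the probability that both lie in $\mathcal G$ tends to zero.

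Given the quadruple, the shift $w/n$ is a nondecreasing step function of $\theta$, bounded by $w/s$. Hence $\theta\mapsto\theta'$ is injective and preserves length. So $\theta'$ is uniform on a subset of $(1/L,1+w/s)$ of length $1-1/L$. By (b) and (c), the laws of $(\theta,\omega)$ and $(\theta',\omega')$ both tend to $\mathsf Q$ in total variation.

Given $\varepsilon>0$, choose a bounded uniformly continuous function $h$ of $\theta$ and finitely many coordinates of $\omega$, with $\int|h-\mathbf 1_{\mathcal G}|\,d\mathsf Q<\varepsilon$. The sequences $\omega,\omega'$ agree up to time $s$, so (b) gives $\mathsf E|h(\theta,\omega)-h(\theta',\omega')|\to0$. Therefore

$$
\limsup\mathsf E\big|\mathbf 1_{\mathcal G}(\theta,\omega)-\mathbf 1_{\mathcal G}(\theta',\omega')\big|\le2\varepsilon.
$$

Since $\varepsilon$ is arbitrary, the probability that both points lie in $\mathcal G$ tends to $\mathsf Q(\mathcal G)>0$. This is a contradiction. $\square$

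**Proof of Theorem 1.** By Assumption 3 and Section 2, $\Delta_j=\mu_j-\mu_{j+1}\ne0$. We have

$$
\mathsf ED(t)=\sum_{j=1}^l\Big(1-\frac{|t-k_j|}b\Big)_+\Delta_j.
$$

By Lemma 2, almost surely, $\max_t\|D(t)-\mathsf ED(t)\|=O(1/\log n)$. Hence $W(k_j)\to\|\Delta_j\|^2>0$, while $W(t)=O(1/\log^2n)=o(\xi_n)$ uniformly outside the sets $N_j=\{t:|t-k_j|<b\}$.

For large $n$ these sets are more than $2b$ apart. Each step of the procedure therefore selects a maximizer of $W$ on one $N_j$, deletes all of that set, and leaves the others intact. Thus $\widehat l=l$, $\widehat k_j\in N_j$ and $W(\widehat k_j)\ge W(k_j)$. The last inequality gives $\|\Delta_j\|\,|\widehat k_j-k_j|/b=O(1/\log n)$, as required.

When $\gamma>1$, the bound (A.2) is summable over all $n$. This proves the remark after the theorem. $\square$

**Proof of Theorem 2.**

(i) Fix $j$, and write $k=k_j$, $\widehat k=\widehat k_j$, $\Delta=\Delta_j$ and $u=|\widehat k-k|$. By the proof of Theorem 1, almost surely $u=o(b)$ and $D(\widehat k)+D(k)\to2\Delta$.

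Let $R=b(D(\widehat k)-D(k))$, and let $\Sigma I$ denote $\sum_{t\in I}\Phi(Z_t)$. If $\widehat k=k+u$, then

$$
R=2\Sigma(k,k+u]-\Sigma(k-b,k-b+u]-\Sigma(k+b,k+b+u].
$$

If $\widehat k=k-u$, then

$$
R=-2\Sigma(k-u,k]+\Sigma(k-b-u,k-b]+\Sigma(k+b-u,k+b].
$$

In both cases $\|R\|\le4u$. Each interval lies within a single regime, and replacing every $\Phi(Z_t)$ by the mean of its regime turns $R$ into $-u\Delta$.

Apply Lemma 4 with $\eta=\|\Delta\|^2/8$ to the two sequences $\langle\Phi(Z_t^{(i)})-\mu_i,\Delta\rangle$, $i=j,j+1$. For large $n$, the inequality $u\ge Cr_n$ would imply $\langle R,\Delta\rangle\le-\|\Delta\|^2u/2$. It would follow that

$$
0\le b\big(W(\widehat k)-W(k)\big)=\langle R,D(\widehat k)+D(k)\rangle\le-\|\Delta\|^2u+o(u),
$$

which is impossible. So $u<Cr_n$ for all large $n$.

(ii) Take $B_t$ from Lemma 5. Let $U_t$ be i.i.d. uniform on $(0,1)$ and $\epsilon_t$ i.i.d. standard normal, with the three sequences independent. Put $X_t=B_t+U_t$ and $\varphi_1=0$. Let $\varphi_2$ be a nonzero smooth function supported in $(0,1)$.

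Adjoining an independent i.i.d. sequence does not increase mixing coefficients, so Assumption 2 holds. Assumption 3 follows from Lemma 5(i). The bounds on the densities follow by conditioning on $(B_t)$. Note that $\varphi_1(X_t)=\varphi_2(X_t)$ whenever $B_t=1$.

Fix integers $M\ge1$ and $L\ge2$, and put $d_n=Mr_n$ and $w_s=3Mr_{Ls}$. Let $A_s$ be the union of the events $E_J$ over $J=(12s,12s+\ell]$ with $\ell\ge12w_s$. The events $A_s$ are independent, and on $A_s$ we have $B_t=1$ for $s<t\le s+w_s$. Moreover, $\mathsf P(A_s)=1-e^{-y_s}$, where

$$
y_s=\sum_{\ell\ge12w_s}x_\ell\ge\frac{a(24w_s)}{48w_s}+\frac12e^{-C\Psi(12w_s)}.
$$

Suppose (3.2) fails. Then $\sum_na(72Mr_n)/r_n=\infty$. The terms are nonincreasing, so the series also diverges along the multiples of $L$. Hence $\sum_sy_s=\infty$.

Suppose (3.3) fails. Then $\Psi(r_n)=o(\log n)$ along a subsequence. Along it, (A.1) gives

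$$
\sum_{s\le n/L}y_s\ge\tfrac12\lfloor n/L\rfloor e^{-36CM\Psi(r_n)}\to\infty.
$$

In either case, the second Borel–Cantelli lemma shows that infinitely many $A_s$ occur almost surely. Let $s_i$ be the $i$-th index at which $A_s$ occurs. Since $r_n=o(n)$, the quadruples $(\omega,\omega,s_i,w_{s_i})$ satisfy (a)–(c) of Lemma 6. Thus, for almost every $\theta$, almost surely $|\check k_n-k|>Mr_n$ infinitely often. Since $M$ is an arbitrary integer, (ii) follows. $\square$

**Proof of Corollary 1.** For $a(t)=t^{-\gamma}$, condition (3.2) reads $\sum r_n^{-1-\gamma}<\infty$. By monotonicity this forces $r_n\ge cn^{1/(1+\gamma)}$, and then (3.3) follows from (A.1).

For $a(t)=\exp(-ct^\beta)$, Assumption 1 holds with $\gamma=c\beta$. The order of $\Psi(r)$ is $r^\beta$, $r/\log r$ or $r$ according as $\beta<1$, $\beta=1$ or $\beta>1$. So (3.3) is the condition in the table. It implies $\liminf r_n^\beta/\log n>0$, and hence (3.2) for large $M$.

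For general $a$ and $r_n$ of order $\log n$, condition (3.3) says that $H$ is bounded. In that case $\psi(t)\ge\Psi(t)\ge ct$, so (3.2) also holds for large $M$. $\square$

**Proof of Theorem 3.** Fix $j$, and write $k=k_j$, $p=p_j$, $q=p_{j+1}$ and $\mathcal I=\mathcal I_j$.

(i) Put

$$
\rho_i=\max\Big\{\int pe^{-\tau_ih_i},\ \int qe^{(1-\tau_i)h_i}\Big\}.
$$

We first show that $\inf_i\rho_i=e^{-\mathcal I}$. Hölder's inequality gives $\rho_i\ge\int p^{1-\tau_i}q^{\tau_i}\ge e^{-\mathcal I}$. Conversely, fix a rational $\tau$, and let $h$ be $\log(p/q)$ truncated at $\pm M$. Both $pe^{-\tau h}$ and $qe^{(1-\tau)h}$ are bounded by $p+q$ and tend to $p^{1-\tau}q^\tau$ as $M\to\infty$. Every bounded Borel function is a bounded $(P_j+P_{j+1})$-almost everywhere limit of functions in our list. Dominated convergence and continuity in $\tau\in(0,1)$ give the claim.

For $i\in\mathcal D_n$, the summands defining $\widehat\rho_i$ lie in $[0,\log n]$. By Hoeffding's inequality, their average over a fixed window of length $b$ within one regime differs from its mean by more than $1/\log n$ with probability at most $2\exp(-2b/\log^4n)$. This remains summable after a union bound over all windows and all $i\in\mathcal D_n$. By Theorem 1, the two windows in $\widehat\rho_i$ eventually lie in regimes $j$ and $j+1$. So, almost surely, for large $n$,

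$$
\rho_i\le\widehat\rho_i\le\rho_i+2/\log n\qquad\text{for all }i\in\mathcal D_n.
$$

Consequently, $\widehat\rho\to e^{-\mathcal I}$ and $\widehat w/\log n\to1/\mathcal I$. The selected index $i$ satisfies $\rho_i^{\widehat w}\le1/(n\log^7n)$.

Now consider all nonrandom triples $(i,w,t)$ with

$$
i\in\mathcal D_n,\qquad1\le w\le\log^2n,\qquad|t-k|\le\log^2n,\qquad\rho_i^w\le\frac1{n\log^7n}.
$$

There are $O(\log^5n)$ of them. If $t+w\le k$, Markov's inequality shows that $\sum_{u=t+1}^{t+w}h_i(Z_u)\le0$ has probability at most $\rho_i^w$. If $t\ge k$, the same bound holds for the event that this sum is nonnegative. The union of these events has probability $O(1/(n\log^2n))$, which is summable.

Hence, almost surely, for large $n$ and $|t-k|\le\log^2n$,

$$
G(t)>0\ \text{ if }t\le k-\widehat w,\qquad G(t)<0\ \text{ if }t\ge k. \tag{A.9}
$$

In particular, some $t\in(k-\widehat w,k]$ satisfies $G(t-1)>0\ge G(t)$. Theorem 2(i), applied with $a(t)=e^{-t^2}$, gives $\widehat k_j-k=O(\log n)$. Therefore $t^*-k=O(\log n)$, and (A.9) forces $k-\widehat w<t^*\le k$. It follows that $|\widetilde k_j-k|\le\widehat w/2$, which proves (i).

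(ii) We may assume $\mathcal I<\infty$. We use Chernoff's theorem (Chernoff 1952; see Nussbaum and Szkoła 2009 for the general form): for any two probability densities with finite Chernoff information $\mathcal I$,

$$
\pi_w:=\int\min\{p^{\otimes w},q^{\otimes w}\}=e^{-w\mathcal I+o(w)}\qquad(w\to\infty).
$$

Fix $0<c<1/(2\mathcal I)$ and an integer $L\ge2$, and put $d_n=c\log n$. For large $N$, let $w=\lfloor2c\log(LN)\rfloor+1$. Choose $s$ uniformly among the $m\sim N/(2w)$ multiples of $w$ in $[N/2,N]$.

Draw $(X_t,Y_t)_{s<t\le s+w}$ from the density $\min\{p^{\otimes w},q^{\otimes w}\}/\pi_w$. On this block, put $\epsilon_t=Y_t-\varphi_2(X_t)$ and $\epsilon_t'=Y_t-\varphi_1(X_t)$. Elsewhere let $\omega$ and $\omega'$ share independent coordinates with the original law. Then (a) and (b) of Lemma 6 hold as $N\to\infty$.

The selected block of $\omega$ has a density bounded by $1/\pi_w$ with respect to the law of an ordinary block. So the density of the law of $\omega$ with respect to $\mathsf P$ is an average of $m$ variables that, under $\mathsf P$, are independent, have mean one and lie in $[0,1/\pi_w]$. Its variance is at most

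$$
\frac1{m\pi_w}=N^{-1+2c\mathcal I+o(1)}\to0.
$$

The same argument applies to $\omega'$, so (c) holds. By Lemma 6, for almost every $\theta$, almost surely $|\check k_n-k|>c\log n$ infinitely often. Letting $c$ increase to $1/(2\mathcal I)$ along a sequence completes the proof. $\square$
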